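\documentclass[11pt,a4paper]{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm,enumerate}
\usepackage[margin=1in]{geometry}
\usepackage[colorlinks]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{prop}[theorem]{Proposition}
\newtheorem{cor}[theorem]{Corollary}
\newtheorem{setting}[theorem]{Setting}

\newcommand{\R}{\mathbb{R}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\norm}[1]{\lVert #1\rVert}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\dx}{\,\mathrm{d}x}

\title{Periodic orbits and blow-up for gradient descent in the training\\ of shallow ReLU networks for constant target functions}
\author{Claude}
\date{Autonomous unpublished manuscript}

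\begin{document}
\maketitle

\begin{abstract}
Cheridito, Jentzen, Riekert, and Rossmannek proved that gradient descent drives the risk of a ReLU network with one hidden layer to zero if the target function is constant, the input is uniformly distributed on $[0,1]$, and the learning rate $\gamma$ is at most of the order of the inverse squared norm of the initial value. It is not evident that such a restriction is needed: large steps tend to switch neurons off, and a network without active neurons still learns a constant. We prove, in the same setting, that the order of the restriction is optimal at every width $H\geq4$, by constructing periodic orbits at distance $O(\gamma^{-1/2})$ from the trivial minimizer. For all sufficiently large widths we construct trajectories whose risk after $n$ steps is at least $\exp(3^n)$. For these widths and all non-increasing, non-summable learning rates $\gamma_n\in(0,1/4]$, we show that the largest ball around the trivial minimizer from which the risk always tends to zero has radius $\prod_{n\geq0}\gamma_n^{-1/3^{n+1}}$, up to absolute constants, and that the expected risk is unbounded under every non-degenerate Gaussian initialization. The examples come from variational problems for splines with free knots.
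\end{abstract}

\tableofcontents

\section{Introduction}

Constant target functions are among the few for which gradient descent (GD) is known to train artificial neural networks (ANNs) with ReLU activation successfully at every width. For one hidden layer, uniformly distributed input on $[0,1]$, and target value $\alpha$, Cheridito, Jentzen, Riekert, and Rossmannek \cite[Theorem 1.1]{CJRR} showed that GD stays bounded and that its risk tends to zero if the learning rate $\gamma$ and the initial value $\Theta_0$ satisfy
\begin{equation}\label{eq:source}
\gamma\leq(4\norm{\Theta_0}+6|\alpha|+2)^{-2}.
\end{equation}
They also obtained convergence of the expected risk for bounded random initial values \cite[Corollary 4.6]{CJRR}. We ask how far these two restrictions can be relaxed.

Extensions of \cite{CJRR} to varying learning rates and stochastic gradients can be found in \cite{JR}, and to deep ANNs in \cite{HJPRS}. Both works bound all learning rates by a negative power of $1+\norm{\Theta_0}$. For obstructions to convergence at large learning rates we refer to \cite{CG,NS}, for chaotic behavior in matrix factorization to \cite{LM}, and for specially designed objective functions on which GD with diminishing learning rates diverges to \cite{PB}. For ReLU ANNs, non-convergence caused by inactive neurons is studied in \cite{CJR}, and divergence of the parameters, for instance for a discontinuous target function, in \cite{GJL}. Neither mechanism is present for constant target functions. In the opposite direction, the experiments in \cite{LBDSG,MCL} indicate that ReLU ANNs tolerate larger learning rates than linear ones.

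There is indeed a reason to doubt that \eqref{eq:source} is needed. The risk grows quartically, and for such functions one usually proves divergence by showing that each overshoot causes a larger one. This argument fails here. To leading order, a large network whose error has constant sign loses all its active neurons within two steps (see Lemma~\ref{lem:death}). Once no neuron is active, the output bias converges to $\alpha$ for every $\gamma\in(0,1)$. A counterexample must therefore keep neurons alive through infinitely many large steps. Our main result shows that this can be done, and that it can be done within a constant factor of the region in which convergence holds.

\begin{theorem}\label{thm:intro}
There exist $H_0\in\N$ and $C\in(0,\infty)$ with the following property. Let $H\in\N$, $\alpha\in\R$, $\theta=(0,\dots,0,\alpha)\in\R^{3H+1}$, for $\phi=(w_1,b_1,v_1,\dots,w_H,b_H,v_H,c)\in\R^{3H+1}$ let
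\[
\cL(\phi)=\int_0^1\Big(c+\sum_{j=1}^Hv_j\max\{w_jx+b_j,0\}-\alpha\Big)^2\dx,
\]
let $\cG$ be the generalized gradient of $\cL$ from \cite{CJRR} (see \eqref{eq:gradient}), let $(\gamma_n)_{n\in\N_0}\subseteq(0,\frac14]$ be non-increasing, let
\[
\cR=\prod_{n=0}^\infty\gamma_n^{-1/3^{n+1}}\in[2,\infty],
\]
and for all $\phi\in\R^{3H+1}$, $n\in\N_0$ let $\Theta_0^\phi=\phi$ and $\Theta^\phi_{n+1}=\Theta^\phi_n-\gamma_n\cG(\Theta^\phi_n)$. Then
\begin{enumerate}[(i)]
\item if $\sum_n\gamma_n=\infty$, it holds for all $\phi$ with $\norm{\phi-\theta}<\cR/7$ that $\sup_n\norm{\Theta_n^\phi}<\infty$ and $\lim_{n\to\infty}\cL(\Theta_n^\phi)=0$,
\item if $H\geq4$ and $(\gamma_n)$ is constant, there exists $\phi$ with $\norm{\phi-\theta}\leq C\cR$ such that $\Theta^\phi$ has period two and $\cL(\Theta_n^\phi)=\cL(\phi)>0$ for all $n\in\N_0$,
\item if $H\geq H_0$ and $\cR<\infty$, there exists $\phi$ with $\norm{\phi-\theta}\leq C\cR$ such that $\cL(\Theta_n^\phi)\geq\exp(3^n)$ for all $n\in\N_0$, and
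\item if $H\geq H_0$ and $\sum_n\gamma_n=\infty$, it holds for every Gaussian random vector $\xi$ in $\R^{3H+1}$ with invertible covariance matrix that $\limsup_{n\to\infty}\E[\cL(\Theta_n^\xi)]=\infty$.
\end{enumerate}
\end{theorem}

The four items follow from Proposition~\ref{prop:radius}, Theorem~\ref{thm:periodic}, Corollary~\ref{cor:blowup}, and Corollary~\ref{cor:gauss}, respectively.

We comment on the statement first. For a constant learning rate $\gamma$ we have $\cR=\gamma^{-1/2}$. Item (ii) thus shows that the dependence on $\norm{\Theta_0}$ in \eqref{eq:source} is optimal up to a constant factor at every width $H\geq4$. Item (iii) shows that for large widths boundedness fails at the same scale. Items (i) and (iii) together determine, for $H\geq H_0$ and $\sum_n\gamma_n=\infty$, the radius of convergence up to constants which depend on neither $H$, $\alpha$, nor the learning rates. This radius can be arbitrarily much larger than the radius of order $\gamma_0^{-1/2}$ provided by \cite{CJRR,JR}. It is infinite exactly if $\sum_n3^{-n}|\ln\gamma_n|=\infty$. Item (iv) shows that the bounded initial values in \cite[Corollary 4.6]{CJRR} cannot be replaced by Gaussian ones, however small the learning rate is.

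We do not compute $H_0$ or $C$. Some assumption on the width is necessary, since item (iii) fails for $H=1$ (see Proposition~\ref{prop:one}). We also do not claim that the initial values in items (ii) and (iii) form sets of positive measure. Whether the risk tends to zero for almost every initial value is left open.

We now describe the proof of item (iii), which is the main part of this work. For large parameters a GD step is governed by the part $Q$ of $\cG$ which is homogeneous of degree three. We construct a non-trivial solution $\vartheta$ of
\begin{equation}\label{eq:profile}
Q(\vartheta)=-P\vartheta,
\end{equation}
where $P$ exchanges the neurons in pairs and changes the sign of the output. One step then maps a large multiple of $\vartheta$ approximately to a much larger multiple of $P\vartheta$. Each pair consists of a neuron which is active to the right of its kink and one which is active to the left of its kink, and the realization of $\vartheta$ is a zigzag function. We find it by minimizing $\int_0^1(F'')^2$ over functions $F$ which oscillate in a prescribed way at free knots. An auxiliary constraint keeps the knots in the interior of $[0,1]$, and the key estimate (Lemma~\ref{lem:small}) shows that this constraint is inactive when there are many pairs.

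Several ingredients are borrowed. The Lyapunov function behind item (i) is that of \cite{CJRR}. That minimizers of $\int(F'')^2$ are cubic splines is classical; see, e.g., \cite{deBoor}. We pass from \eqref{eq:profile} to an exact trajectory by the Lyapunov--Perron method in a sequence space; cf.\ \cite{Irwin}. The idea behind item (iv), that doubly exponential growth outweighs an exponentially small probability, is due to Hutzenthaler, Jentzen, and Kloeden \cite{HJK}, who used it for the Euler scheme for stochastic differential equations.

Section~\ref{sec:setting} contains the framework and some elementary identities. Sections~\ref{sec:convergence} and~\ref{sec:periodic} prove items (i) and (ii). In Section~\ref{sec:profile} we solve \eqref{eq:profile}, and in Section~\ref{sec:divergence} we deduce items (iii) and (iv). Section~\ref{sec:one} treats the case $H=1$.

\section{Properties of the generalized gradients}\label{sec:setting}

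In this section we fix the notation, isolate the leading part of the gradient, and express the integrals in the gradient through second primitives.

\subsection{Mathematical framework}

Throughout, $\norm{\cdot}$ and $\ip{\cdot}{\cdot}$ are the Euclidean norm and scalar product, $L^2=L^2([0,1])$, and
\[
\sigma(x)=\max\{x,0\},\qquad X(x)=(x,1),\qquad Y(y)=(1,-y).
\]
Thus $\ip{Y(y)}{X(x)}=x-y$ and $\ip{X(x)}{X(y)}=\ip{Y(x)}{Y(y)}=1+xy$.

\begin{setting}\label{set:main}
Let $H\in\N$, $\alpha\in\R$, $\theta=(0,\dots,0,\alpha)\in\R^{3H+1}$. For $\phi=(z_1,v_1,\dots,z_H,v_H,c)\in\R^{3H+1}$, where $z_j=(w_j,b_j)\in\R^2$, and for $x\in[0,1]$ let
\begin{align*}
\cN^\phi(x)&=c+\textstyle\sum_{j=1}^Hv_j\sigma(\ip{z_j}{X(x)}),&\cL(\phi)&=\textstyle\int_0^1(\cN^\phi(x)-\alpha)^2\dx,\\
I_j^\phi&=\{x\in[0,1]\colon\ip{z_j}{X(x)}>0\},&A_j(\phi)&=\textstyle\int_{I_j^\phi}X(x)(\cN^\phi(x)-\alpha)\dx,
\end{align*}
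and let $\cG(\phi)\in\R^{3H+1}$ have the components
\begin{equation}\label{eq:gradient}
\cG_{z_j}(\phi)=2v_jA_j(\phi),\qquad\cG_{v_j}(\phi)=2\ip{z_j}{A_j(\phi)},\qquad\cG_c(\phi)=2\textstyle\int_0^1(\cN^\phi(x)-\alpha)\dx.
\end{equation}
Let $(\gamma_n)_{n\in\N_0}\subseteq(0,\frac14]$ be non-increasing, let $\cR=\prod_{n=0}^\infty\gamma_n^{-1/3^{n+1}}$, and let $\Theta_0^\phi=\phi$ and $\Theta_{n+1}^\phi=\Theta_n^\phi-\gamma_n\cG(\Theta_n^\phi)$ for all $n\in\N_0$.
\end{setting}

By \cite[Proposition 2.3]{CJRR}, this $\cG$ is the generalized gradient of \cite{CJRR}, up to the order of the coordinates. We use two consequences of \eqref{eq:gradient} repeatedly. First, the translation $\phi\mapsto\phi-\theta$ reduces all our statements to the case $\alpha=0$. Second, a neuron with $I_j^\phi=\emptyset$, which we call \emph{inactive}, does not contribute to $\cN^\phi$ and is never changed by GD. Appending inactive neurons therefore affects neither the other coordinates nor the risk.

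\subsection{The leading part of the gradient}

In the case $\alpha=0$ we write $\pi\phi$ for the vector $\phi$ with $c$ replaced by $0$, and we put $Q(\phi)=\pi\cG(\pi\phi)$. Let $\cO$ be the open set of all $\phi$ such that $w_j\neq0$ and $-b_j/w_j\in(0,1)$ for all $j$.

\begin{lemma}\label{lem:scaling}
Assume Setting~\ref{set:main} with $\alpha=0$. Then there exist $Q_1,Q_2\colon\R^{3H+1}\to\R^{3H+1}$ such that
\begin{enumerate}[(i)]
\item it holds for all $\phi$ and all $\rho>0$ that $Q(\rho\phi)=\rho^3Q(\phi)$ and $\cG(\rho\phi)=\rho^3Q(\phi)+\rho^2Q_2(\phi)+\rho Q_1(\phi)$, and
\item the functions $Q$, $Q_1$, $Q_2$ are continuously differentiable on $\cO$.
\end{enumerate}
\end{lemma}
\begin{proof}[Proof of Lemma~\ref{lem:scaling}]
Item (i) follows by inserting $I_j^{\rho\phi}=I_j^\phi$ and $\cN^{\rho\phi}=\rho^2\cN^{\pi\phi}+\rho c$ into \eqref{eq:gradient}. On $\cO$ the endpoints of $I_j^\phi$ depend smoothly on $\phi$. For item (ii) it therefore suffices to show that $(y,\phi)\mapsto\int_0^yX(x)\cN^{\pi\phi}(x)\dx$ is continuously differentiable on $[0,1]\times\cO$. Its derivative in $y$ is the continuous function $X(y)\cN^{\pi\phi}(y)$. The map $\phi\mapsto\cN^{\pi\phi}(x)$ is locally Lipschitz continuous, uniformly in $x$, and it is smooth near a given point of $\cO$ for all but finitely many $x$. By dominated convergence the derivative in $\phi$ exists and is continuous as well.
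\end{proof}

The next lemma is not needed later. It explains why the realization of a solution of \eqref{eq:profile} has to change its sign.

\begin{lemma}\label{lem:death}
Assume Setting~\ref{set:main} with $\alpha=0$, let $\phi$ be such that $\cN^{\pi\phi}$ does not change its sign, and let $\phi'=-Q(\phi)$, $\phi''=-Q(\phi')$. Then all neurons of $\phi''$ are inactive.
\end{lemma}
\begin{proof}[Proof of Lemma~\ref{lem:death}]
By symmetry assume $\cN^{\pi\phi}\geq0$. Then $v_j'=-2\int_0^1\sigma(\ip{z_j}{X})\cN^{\pi\phi}\dx\leq0$ for all $j$, so $\cN^{\phi'}\leq0$. Hence $\ip{z_j''}{X(y)}=-2v_j'\int_{I_j^{\phi'}}(1+xy)\cN^{\phi'}(x)\dx\leq0$ for all $y\in[0,1]$.
\end{proof}

\subsection{Second primitives}

For $h\in L^2$ and $y\in[0,1]$ we define
\begin{align*}
F_h^+(y)&=\textstyle\int_0^1\sigma(x-y)h(x)\dx,&T_h&=\textstyle\int_0^1X(x)h(x)\dx\in\R^2,\\
F_h^-(y)&=\textstyle\int_0^1\sigma(y-x)h(x)\dx,&\tau_h(y)&=\ip{T_h}{Y(y)}=\textstyle\int_0^1(x-y)h(x)\dx.
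\end{align*}
We omit the index $h$ when it is clear from the context.

\begin{lemma}\label{lem:primitives}
Let $h\in L^2$, $y\in[0,1]$. Then
\begin{enumerate}[(i)]
\item it holds that $F^\pm\in C^1([0,1])$, $(F^\pm)''=h$ weakly, $F^+-F^-=\tau$, and $F^+(1)=(F^+)'(1)=F^-(0)=(F^-)'(0)=0$,
\item it holds that
\begin{equation}\label{eq:moments}
\begin{split}
\textstyle\int_y^1Xh\dx&=\big(F^+(y)-y(F^+)'(y),\,-(F^+)'(y)\big),\\
\textstyle\int_0^yXh\dx&=-\big(F^-(y)-y(F^-)'(y),\,-(F^-)'(y)\big),
\end{split}
\end{equation}
and
\item the maps $(h,y)\mapsto F_h^\pm(y)$ are continuously differentiable on $L^2\times(0,1)$, and they are sequentially continuous on $L^2\times[0,1]$ for the weak topology of $L^2$.
\end{enumerate}
\end{lemma}
\begin{proof}[Proof of Lemma~\ref{lem:primitives}]
Items (i) and (ii) follow from $(F^+)'(y)=-\int_y^1h\dx$, $(F^-)'(y)=\int_0^yh\dx$, and $\sigma(t)-\sigma(-t)=t$. Item (iii) holds since $y\mapsto\sigma(\pm(\cdot-y))$ are $C^1$ curves in $L^2$.
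\end{proof}

In particular, if $g$ is smooth with compact support in $(0,1)$ and $h=g''$, then $F^+=F^-=g$ and $T=0$. This shows that the admissible sets of the two variational problems below are not empty.

\section{Convergence analysis for non-increasing learning rates}\label{sec:convergence}

In this section we prove item (i) of Theorem~\ref{thm:intro}. Lemma~\ref{lem:lyapunov} is, up to constants, contained in \cite[Theorem 2.16]{JR}, and we include its short proof for completeness. We rely on the following facts from \cite[Lemma 2.10 and Proposition 2.14]{CJRR}: if $\alpha=0$ and $V(\phi)=\norm\phi^2+c^2$, then it holds for all $\phi$ that
\begin{equation}\label{eq:known}
\norm{\cG(\phi)}^2\leq(8\norm\phi^2+4)\cL(\phi)\qquad\text{and}\qquad\ip{\nabla V(\phi)}{\cG(\phi)}=8\cL(\phi).
\end{equation}

\begin{lemma}\label{lem:lyapunov}
Assume Setting~\ref{set:main} with $\alpha=0$ and $\sum_n\gamma_n=\infty$, and let $\phi\in\R^{3H+1}$, $m\in\N_0$ satisfy $\gamma_m\norm{\Theta_m^\phi}^2\leq\frac1{16}$. Then $\sup_n\norm{\Theta_n^\phi}<\infty$ and $\lim_{n\to\infty}\cL(\Theta_n^\phi)=0$.
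\end{lemma}
\begin{proof}[Proof of Lemma~\ref{lem:lyapunov}]
Write $V_n=V(\Theta_n^\phi)$ and $L_n=\cL(\Theta_n^\phi)$. Since $V$ is quadratic, \eqref{eq:known} gives
\[
V_{n+1}-V_n\leq-8\gamma_nL_n+2\gamma_n^2\norm{\cG(\Theta_n^\phi)}^2\leq-8\gamma_n\big(1-\gamma_n(2V_n+1)\big)L_n.
\]
We have $\gamma_m(2V_m+1)\leq\frac12$. By induction, $V_{n+1}\leq V_n-4\gamma_nL_n$ for all $n\geq m$. Hence $\Theta^\phi$ is bounded and $\sum_n\gamma_nL_n<\infty$. The function $\cL^{1/2}$ is Lipschitz continuous on bounded sets, so \eqref{eq:known} yields $|L_{n+1}^{1/2}-L_n^{1/2}|=O(\gamma_nL_n^{1/2})$ and thus $|L_{n+1}-L_n|=O(\gamma_nL_n)$. Therefore $(L_n)$ converges. The limit is zero because $\sum_n\gamma_n=\infty$.
\end{proof}

\begin{prop}\label{prop:radius}
Assume Setting~\ref{set:main} with $\sum_n\gamma_n=\infty$, and let $\phi$ satisfy $\norm{\phi-\theta}<\cR/7$. Then $\sup_n\norm{\Theta_n^\phi}<\infty$ and $\lim_{n\to\infty}\cL(\Theta_n^\phi)=0$.
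\end{prop}
\begin{proof}[Proof of Proposition~\ref{prop:radius}]
Let $\alpha=0$. By Lemma~\ref{lem:lyapunov} it suffices to rule out that $\gamma_n\norm{\Theta_n^\phi}^2>\frac1{16}$ for all $n$. Suppose that this is the case. Then $\norm{\Theta_n^\phi}>\frac12$ for all $n$. For $\norm\psi\geq\frac12$ the bound $|\cN^\psi|\leq\norm\psi+\norm\psi^2$ and \eqref{eq:known} give
\[
\norm{\cG(\psi)}\leq(3\norm\psi+2)(\norm\psi+\norm\psi^2)\leq21\norm\psi^3.
\]
Hence $\norm{\Theta_{n+1}^\phi}\leq(16+21)\gamma_n\norm{\Theta_n^\phi}^3$, and $t_n=7\norm{\Theta_n^\phi}$ satisfies $1<t_{n+1}\leq\gamma_nt_n^3$. It follows that $1<t_n^{1/3^n}\leq t_0\prod_{k<n}\gamma_k^{1/3^{k+1}}$ for all $n$. Letting $n\to\infty$ gives $t_0\geq\cR$, a contradiction.
\end{proof}

\section{Periodic gradient descent processes}\label{sec:periodic}

In this section we construct parameters for which a GD step exchanges two neurons. An explicit example exists already for $H=2$. Let $a=(6/\gamma)^{1/2}$, $z_1=(a,a)$, $z_2=(-a,a)$, $v_1=a$, $v_2=-a$, and $c=\alpha-a^2$. Then $\cN^\phi(x)-\alpha=a^2(2x-1)$ and $A_1=A_2=(1/\gamma,0)$, so a step of size $\gamma$ exchanges the two neurons. This example lies at distance of order $1/\gamma$ from $\theta$. To reach the optimal order $\gamma^{-1/2}$ we use neurons with kinks.

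\begin{theorem}\label{thm:periodic}
There exists $C\in(0,\infty)$ with the following property. Assume Setting~\ref{set:main} with $H\geq4$ and $\gamma_n=\gamma$ for all $n$. Then there exists $\phi$ with $\norm{\phi-\theta}=C\gamma^{-1/2}$ such that $\Theta_2^\phi=\phi\neq\Theta_1^\phi$ and $\cL(\Theta_1^\phi)=\cL(\phi)>0$.
\end{theorem}
\begin{proof}[Proof of Theorem~\ref{thm:periodic}]
We may assume $\alpha=0$ and $H=4$. Write $F=F_h^+$. We minimize $\frac12\int_0^1h^2\dx$ over all $(h,r,l)\in L^2\times[0,1]^2$ such that
\[
T_h=0,\qquad F(r)>0>F(l),\qquad\norm e\leq1,\quad\text{where }e=(e_1,e_2)=\frac{Y(r)}{F(r)}-\frac{Y(l)}{F(l)}.
\]
The bound $e_1\leq1$ forces $F(r)\geq1$ and $F(l)\leq-1$. Weak compactness and Lemma~\ref{lem:primitives} therefore provide a minimizer $(h,r,l)$. Since $F(0)=F(1)=0$, the points $r$ and $l$ are distinct and lie in $(0,1)$. Scaling $h$ shows that $\norm e=1$. Moreover, $e_1>0>e_2$, so $\ip e{Y(y)}>0$ for all $y\in[0,1]$.

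The gradient of $-\frac12\norm e^2$ with respect to $h$ is
\[
g=\frac{\ip e{Y(r)}}{F(r)^2}\,\sigma(\cdot-r)-\frac{\ip e{Y(l)}}{F(l)^2}\,\sigma(\cdot-l).
\]
It is not affine, whereas the gradients of the two components of $T_h$ form a basis of the affine functions. By the Lagrange multiplier rule there exists $m\geq0$ such that $h-mg$ is affine and $m\,\partial_r\norm e^2=m\,\partial_l\norm e^2=0$. An affine $h$ with $T_h=0$ vanishes, so $m>0$. The conditions in $r$ and $l$ then read $F'(y)=-e_2F(y)/\ip e{Y(y)}$ for $y\in\{r,l\}$. By \eqref{eq:moments} this means that
\begin{equation}\label{eq:periodic}
\int_y^1Xh\dx=\frac{F(y)}{\ip e{Y(y)}}\,e\qquad\text{for }y\in\{r,l\}.
\end{equation}

Define $\psi\in\R^{13}$ by $c=0$ and
\[
z_1=\frac{\sqrt m\,Y(r)}{F(r)},\quad z_2=\frac{\sqrt m\,Y(l)}{F(l)},\quad v_1=\ip e{z_1},\quad v_2=\ip e{z_2},\quad z_3=(1,0),\quad z_4=(-1,1),
\]
with $v_3,v_4$ chosen as follows. The first two neurons are active on $(r,1]$ and $[0,l)$, respectively, and their sum differs from $mg$, and hence from $h$, by an affine function. We choose $v_3,v_4$ such that $\cN^\psi=h$.

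Since $T_h=0$, we have $A_3(\psi)=A_4(\psi)=0$ and $\cG_c(\psi)=0$, and \eqref{eq:periodic} gives $A_1(\psi)=\sqrt m\,e/v_1$ and $A_2(\psi)=-\sqrt m\,e/v_2$. Using $z_1-z_2=\sqrt m\,e$ and $v_1-v_2=\sqrt m$ we obtain
\[
v_1A_1=-v_2A_2=z_1-z_2,\qquad\ip{z_1}{A_1}=-\ip{z_2}{A_2}=v_1-v_2.
\]
Thus $\psi-\frac12\cG(\psi)$ is $\psi$ with the first two neurons exchanged. For $\phi=(2\gamma)^{-1/2}\psi$ we have $\phi-\gamma\cG(\phi)=(2\gamma)^{-1/2}(\psi-\frac12\cG(\psi))$ and $\cN^\phi=h/(2\gamma)\neq0$. As $\cG$ commutes with permutations of the neurons, $\phi$ has the required properties.
\end{proof}

\section{Existence of self-similar profiles}\label{sec:profile}

In this section we solve \eqref{eq:profile}. In the preceding proof the affine part of $h$ was supplied by two neurons which do not move. This is no longer possible, because now all neurons have to grow at the same rate. The affine part must be produced by the pairs themselves, and we cannot impose $T_h=0$. We impose an inequality for $T_h$ instead and show that it is strict at the minimizer.

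\subsection{A variational problem with free knots}

\begin{setting}\label{set:var}
Let $K\in\N$, let $s_k=(-1)^k$ for $k\in\N_0$, and let $\mathcal A$ be the set of all $(h,r,l)\in L^2\times[0,1]^K\times[0,1]^K$ such that
\begin{enumerate}[({A}1)]
\item $\max\{r_k,l_k\}\leq\min\{r_{k+1},l_{k+1}\}$ for all $k\in\{1,\dots,K-1\}$,
\item $s_kF^+(r_k)\geq\frac12$ and $s_kF^-(l_k)\geq\frac12$ for all $k\in\{1,\dots,K\}$,
\item $F^+(r_k)F^-(l_k)\geq1+r_kl_k$ for all $k\in\{1,\dots,K\}$, and
\item $\norm T\leq\frac1{20}$.
\end{enumerate}
\end{setting}

Condition (A4) implies that $|\tau|\leq\frac1{10}$ and $|\tau'|\leq\frac1{20}$ on $[0,1]$. We call the closed interval with endpoints $r_k$ and $l_k$ the $k$-th \emph{block}. It may consist of one point.

\begin{lemma}\label{lem:EL}
Assume Setting~\ref{set:var}. Then there exist $(h,r,l)\in\mathcal A$, $m_1,\dots,m_K\in(0,\infty)$, and $\nu\in[0,\infty)$ such that
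\begin{enumerate}[(i)]
\item the blocks are pairwise disjoint subsets of $(0,1)$,
\item it holds for all $x\in[0,1]$ that
\begin{equation}\label{eq:EL}
h(x)=\sum_{k=1}^Km_k\big[F^-(l_k)\sigma(x-r_k)+F^+(r_k)\sigma(l_k-x)\big]-\nu\ip T{X(x)},
\end{equation}
\item it holds for all $k\in\{1,\dots,K\}$ that
\begin{equation}\label{eq:knots}
F^+(r_k)F^-(l_k)=1+r_kl_k,\qquad(F^+)'(r_k)=\frac{l_k}{F^-(l_k)},\qquad(F^-)'(l_k)=\frac{r_k}{F^+(r_k)},
\end{equation}
and
\item it holds that $\nu=0$ if $\norm T<\frac1{20}$.
\end{enumerate}
\end{lemma}
\begin{proof}[Proof of Lemma~\ref{lem:EL}]
By weak compactness and Lemma~\ref{lem:primitives}, the functional $\frac12\int_0^1h^2\dx$ has a minimizer $(h,r,l)$ on $\mathcal A$. We may assume that all inequalities in (A2) are strict. Indeed, if $s_kF^+(r_k)=\frac12$, then $s_kF^-(l_k)\geq2$ by (A3), and hence $s_kF^+(l_k)\geq\frac{19}{10}$. Replacing $r_k$ by $l_k$ then preserves (A1)--(A4) and makes both inequalities in (A2) strict for this $k$. The case $s_kF^-(l_k)=\frac12$ is symmetric.

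Conditions (A2) and (A4) give
\begin{equation}\label{eq:signs}
s_kF^+(y)\geq\tfrac25\quad\text{and}\quad s_kF^-(y)\geq\tfrac25\qquad\text{for }y\in\{r_k,l_k\}.
\end{equation}
Since $F^+(1)=F^-(0)=0$ and the signs $s_k$ alternate, this proves item (i).

Consequently only (A3) and (A4) can be active. The gradient of the $k$-th constraint in (A3) with respect to $h$ is the square bracket in \eqref{eq:EL}. This function has a kink in the $k$-th block, as its two coefficients have the same sign, and it has no kink elsewhere. The gradient of $\frac12\norm T^2$ is the affine function $\ip TX$, which is non-zero if (A4) is active. The gradients of the active constraints are thus linearly independent. The Karush--Kuhn--Tucker theorem yields $m_1,\dots,m_K,\nu\geq0$ such that items (ii) and (iv) hold and such that \eqref{eq:knots} holds for every $k$ with $m_k>0$.

It remains to show that all $m_k$ are positive. Write $F=F^+$, $r_0=0$, $r_{K+1}=1$. We have $|F(0)|\leq\frac1{10}$, $|F'(0)|\leq\frac1{20}$, and $F(1)=F'(1)=0$. By (A2) and the mean value theorem there exist $\xi_k\in(r_k,r_{k+1})$, $k\in\{0,\dots,K\}$, with $s_{k+1}F'(\xi_k)\geq\frac25$. The $K+2$ increments of $F'$ along $0<\xi_0<\dots<\xi_K<1$ are therefore non-zero and alternate in sign. So $h=F''$ takes values of strictly alternating sign at $K+2$ increasing points, and the step function $h'$ does so at $K+1$ increasing points. Hence $h'$ has $K$ jumps of alternating sign at increasing positions.

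By \eqref{eq:EL}, all jumps of $h'$ lie in blocks with $m_k>0$, and those in the $k$-th block have the sign $s_k$. The $K$ jumps must therefore lie in $K$ different blocks, and all $m_k$ are positive.
\end{proof}

\subsection{An a priori estimate for the minimizers}

\begin{lemma}\label{lem:small}
There exists $C\in(0,\infty)$ such that for every $K\in\N$ and all $(h,r,l)$, $m_1,\dots,m_K$, $\nu$ as in Lemma~\ref{lem:EL} it holds that $\norm T\leq C/K$.
\end{lemma}
\begin{proof}[Proof of Lemma~\ref{lem:small}]
In this proof the constants in $O(\cdot)$, $\lesssim$, and $\gtrsim$ are absolute. By (A4) we may assume that $K$ exceeds any given absolute constant. Write $F=F^+$, let $[x_k^-,x_k^+]$ be the $k$-th block, and let $d_k$ be its length. Put $x_0^+=0$ and $x_{K+1}^-=1$. For $k\in\{0,\dots,K\}$ we call $[x_k^+,x_{k+1}^-]$ the $k$-th \emph{gap}, and we denote its length by $\delta_k>0$ and the slope of $h$ on it by $\beta_k$.

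\emph{Step 1: the gaps.} By (A2) and \eqref{eq:knots}, the numbers $|F^+(r_k)|$ and $|F^-(l_k)|$ lie in $[\frac12,4]$, and $|(F^+)'(r_k)|,|(F^-)'(l_k)|\leq2$. Hence $|F|\leq5$ and $|F'|\leq3$ at the endpoints of all gaps. Together with \eqref{eq:signs} this shows that
\[
D_k=s_k\big(F(x_k^+)-F(x_{k+1}^-)\big)\in[\tfrac3{10},10].
\]
Define $\omega_k=(6D_k)^{1/2}/\delta_k$, so that $1\leq1/\delta_k\leq\omega_k\leq8/\delta_k$. Every cubic polynomial $p$ on an interval $[a,b]$ of length $\delta$ satisfies
\[
p''(a)=\frac{6(p(b)-p(a))}{\delta^2}-\frac{4p'(a)+2p'(b)}\delta,\qquad p''(b)=-\frac{6(p(b)-p(a))}{\delta^2}+\frac{2p'(a)+4p'(b)}\delta.
\]
We apply this to $F$ on the $k$-th gap and obtain
\begin{equation}\label{eq:gap}
h(x_k^+)=-s_k\omega_k^2+O(\omega_k),\qquad h(x_{k+1}^-)=s_k\omega_k^2+O(\omega_k),\qquad s_k\beta_k=\frac{2\omega_k^2+O(\omega_k)}{\delta_k}.
\end{equation}
In particular $|\beta_k|\lesssim\omega_k^3$, and $s_k\beta_k\geq\omega_k^3/8$ once $\omega_k$ exceeds an absolute constant. Moreover, \eqref{eq:EL} gives for $k\in\{1,\dots,K\}$ that
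\begin{equation}\label{eq:jump}
m_k\big(|F^-(l_k)|+|F^+(r_k)|\big)=s_k(\beta_k-\beta_{k-1})=s_k\beta_k+s_{k-1}\beta_{k-1}.
\end{equation}

\emph{Step 2: the blocks.} Fix $k\in\{1,\dots,K\}$ and let $\Omega=\max\{\omega_{k-1},\omega_k\}$. The function $h$ is affine on the $k$-th block, so \eqref{eq:gap} yields
\[
6\geq|F'(x_k^+)-F'(x_k^-)|=\tfrac12d_k\,\big|\omega_{k-1}^2+\omega_k^2+O(\Omega)\big|.
\]
As also $d_k\leq1$, we get $d_k\lesssim\Omega^{-2}$. On the block we have $|h|\lesssim\Omega^2$, and hence $|(F^\pm)'|\lesssim1$. If $d_k>0$, then the slope of $h$ on the block lies between $\beta_{k-1}$ and $\beta_k$, because both jumps of $h'$ have the sign $s_k$. Therefore
\[
|\omega_k^2-\omega_{k-1}^2|\leq|h(x_k^+)-h(x_k^-)|+O(\Omega)\lesssim\Omega^3d_k+\Omega\lesssim\Omega.
\]
So there is an absolute constant $C_1\geq1$ with $|\omega_k-\omega_{k-1}|\leq C_1$ for all $k\in\{1,\dots,K\}$.

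\emph{Step 3: a lower bound.} Let $M=\omega_{k_*}=\max_k\omega_k$. Some gap has length at most $1/(K+1)$, so $M\geq K+1$. Let $S$ be the set of all $k\in\{0,\dots,K\}$ with $|k-k_*|\leq M/(2C_1)$. For $k\in S$ we have $M/2\leq\omega_k\leq M$, and hence $1/M\leq\delta_k\leq16/M$. We claim that $\#S\gtrsim M$. If $S\neq\{0,\dots,K\}$, then $\#S\geq M/(2C_1)$. Otherwise Step 2 gives $1=\sum_k\delta_k+\sum_kd_k\lesssim\#S/M$.

Let $S'$ be $S$ without its smallest element. By \eqref{eq:gap} and \eqref{eq:jump} we have $m_k\gtrsim M^3$ for $k\in S'$. With $q=\lfloor\#S'/2\rfloor\gtrsim M$, the set $S'$ contains $q$ disjoint pairs $\{k,k+q\}$, and each satisfies $r_{k+q}-r_k\geq q/M\gtrsim1$. The coefficients of an affine function are controlled by its values at two such points. Thus $\tau(r_k)^2+\tau(r_{k+q})^2\gtrsim\norm T^2$ for each pair, and
\begin{equation}\label{eq:lower}
\sum_{k=1}^Km_k\tau(r_k)^2\gtrsim M^4\norm T^2.
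\end{equation}

\emph{Step 4: an upper bound.} By \eqref{eq:EL}, the affine functions which agree with $h$ on the first and on the last gap are
\[
h_0(x)=\sum_km_kF^+(r_k)(l_k-x)-\nu\ip T{X(x)},\qquad h_1(x)=\sum_km_kF^-(l_k)(x-r_k)-\nu\ip T{X(x)}.
\]
By \eqref{eq:gap} their coefficients are $O(M^3)$. We integrate them against $h$ and find that
\begin{equation}\label{eq:identity}
\sum_km_k\big[F^+(r_k)\tau(l_k)-F^-(l_k)\tau(r_k)\big]+2\nu\norm T^2=-\int_0^1(h_0+h_1)h\dx\lesssim M^3\norm T.
\end{equation}
By $\tau=F^+-F^-$ and Step 2, the square bracket equals
\[
\tau(r_k)^2+F^+(r_k)\big(\tau(l_k)-\tau(r_k)\big)+\tau(r_k)\big(F^-(r_k)-F^-(l_k)\big)=\tau(r_k)^2+O(d_k\norm T).
\]
Furthermore, $\nu\geq0$, $\sum_kd_k\leq1$, and $m_k\lesssim M^3$ by \eqref{eq:jump}. Hence \eqref{eq:identity} gives $\sum_km_k\tau(r_k)^2\lesssim M^3\norm T$. Comparing this with \eqref{eq:lower} we conclude that $\norm T\lesssim1/M\leq1/K$.
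\end{proof}

\subsection{Construction of the profile}

From now on we fix $K\in\N$ so large that Lemma~\ref{lem:small} gives $\norm T<\frac1{20}$, and we put $H_0=2K$. Let $P$ be the orthogonal involution of $\R^{3H_0+1}$ which exchanges the neurons $k$ and $K+k$ for all $k\in\{1,\dots,K\}$ and changes the signs of all $v_j$ and of $c$. For $\alpha=0$ we have $\cN^{P\phi}=-\cN^\phi$, and hence $\cL(P\phi)=\cL(\phi)$ and $\cG(P\phi)=P\cG(\phi)$.

\begin{theorem}\label{thm:profile}
Assume Setting~\ref{set:main} with $H=H_0$ and $\alpha=0$. Then there exists $\vartheta\in\cO$ such that $\pi\vartheta=\vartheta$, $\cL(\vartheta)>0$, and $Q(\vartheta)=-P\vartheta$.
\end{theorem}
\begin{proof}[Proof of Theorem~\ref{thm:profile}]
Take $(h,r,l)$, $m_1,\dots,m_K$, $\nu$ from Lemma~\ref{lem:EL}. By the choice of $K$ we have $\nu=0$. Define $\phi\in\cO$ by $c=0$ and
\[
v_k=v_{K+k}=s_k\big(m_k(1+r_kl_k)\big)^{1/2},\qquad z_k=\frac{v_kY(r_k)}{F^+(r_k)},\qquad z_{K+k}=-\frac{v_kY(l_k)}{F^-(l_k)}.
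\]
By (A2) we have $I_k^\phi=(r_k,1]$ and $I_{K+k}^\phi=[0,l_k)$. Since $v_k^2=m_kF^+(r_k)F^-(l_k)$, equation \eqref{eq:EL} shows that $\cN^\phi=h\neq0$. Inserting \eqref{eq:knots} into \eqref{eq:moments} gives
\[
A_k(\phi)=\frac{Y(l_k)}{F^-(l_k)},\qquad A_{K+k}(\phi)=-\frac{Y(r_k)}{F^+(r_k)}.
\]
Therefore $v_kA_k=-z_{K+k}$ and $v_{K+k}A_{K+k}=-z_k$. The first identity in \eqref{eq:knots} also yields $\ip{z_k}{A_k}=v_{K+k}$ and $\ip{z_{K+k}}{A_{K+k}}=v_k$. These four identities say that $Q(\phi)=-2P\phi$. By homogeneity, $\vartheta=\phi/\sqrt2$ has the required properties.
\end{proof}

\section{Divergence analysis for gradient descent processes}\label{sec:divergence}

In this section we turn the profile $\vartheta$ into a GD trajectory. We have no information on the linearization at $\vartheta$. None is needed, because the terms neglected in \eqref{eq:profile} decay quickly along the trajectory.

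\subsection{Perturbed iterations near a fixed point}

The following lemma is a standard application of the Lyapunov--Perron method, and we prove it for completeness.

\begin{lemma}\label{lem:perron}
Let $d\in\N$, let $B\subseteq\R^d$ be a closed ball with center $\vartheta$ and positive radius, and let $\Psi\in C^1(B,\R^d)$ satisfy $\Psi(\vartheta)=\vartheta$. Then there exists $\varepsilon>0$ with the following property. If $E_n\colon B\to\R^d$, $n\in\N_0$, are $\varepsilon$-Lipschitz and satisfy $\sup_B\norm{E_n}\leq\varepsilon2^{-n}$, then there exists $(U_n)_{n\in\N_0}\subseteq B$ with $U_{n+1}=\Psi(U_n)+E_n(U_n)$ for all $n$ and $\lim_{n\to\infty}U_n=\vartheta$.
\end{lemma}
\begin{proof}[Proof of Lemma~\ref{lem:perron}]
Let $D=\Psi'(\vartheta)$ and choose $\lambda\in(\frac12,1)$ which is not the modulus of an eigenvalue of $D$. Let $p_-$ and $p_+$ be the spectral projections for the eigenvalues of modulus smaller and larger than $\lambda$, respectively. Consider the Banach space of all sequences $g=(g_n)$ in $\R^d$ with finite norm $\sup_n\lambda^{-n}\norm{g_n}$. On this space
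\[
(Sg)_n=\sum_{k<n}D^{n-1-k}p_-g_k-\sum_{k\geq n}D^{n-1-k}p_+g_k
\]
defines a bounded operator, where negative powers of $D$ are taken on the range of $p_+$. It satisfies $(Sg)_{n+1}=D(Sg)_n+g_n$.

Choose $\delta\in(0,1]$, at most the radius of $B$, such that $W(u)=\Psi(\vartheta+u)-\vartheta-Du$ is $(4\norm S)^{-1}$-Lipschitz for $\norm u\leq\delta$, and let $\varepsilon=\delta/(4\norm S)$. Then $(u_n)\mapsto S\big((W(u_n)+E_n(\vartheta+u_n))_n\big)$ is a contraction of the closed ball of radius $\delta$ in the sequence space. If $(u_n)$ is its fixed point, then $U_n=\vartheta+u_n$ is the desired sequence.
\end{proof}

\subsection{Divergence of the risks of gradient descent processes}

\begin{theorem}\label{thm:blowup}
There exists $C\in[1,\infty)$ with the following property. Assume Setting~\ref{set:main} with $H=H_0$, $\alpha=0$, and $\cR<\infty$. Then there exists $\psi$ with $\norm\psi\leq C\cR$ such that for all $n\in\N_0$ and all $\phi$ with $\norm{\phi-\psi}\leq C^{-n-1}$ it holds that $\cL(\Theta_n^\phi)\geq\exp(3^n)$.
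\end{theorem}
\begin{proof}[Proof of Theorem~\ref{thm:blowup}]
Let $\vartheta$ be as in Theorem~\ref{thm:profile} and let $\Psi=-PQ$, so that $\Psi(\vartheta)=\vartheta$. Choose $b,\kappa>0$ such that the closed ball $B$ of radius $2b$ around $\vartheta$ lies in $\cO$ and $\cL(\pi u)^{1/2}\geq2\kappa$ for all $u\in B$. Since $\cN^{\rho u}=\rho^2\cN^{\pi u}+O(\rho)$ uniformly on $B$, there exists $\rho_*$ such that
\begin{equation}\label{eq:risk}
\cL(\rho u)\geq\kappa^2\rho^4\qquad\text{for all }u\in B,\ \rho\geq\rho_*.
\end{equation}

Let $a\geq\max\{3,\rho_*,\kappa^{-2/3}\}$ be a constant to be fixed below, and define
\[
\rho_n=a^{3^n}\prod_{k=n}^\infty\gamma_k^{-1/3^{k-n+1}}.
\]
Then $\rho_0=a\cR$ and $\rho_{n+1}=\gamma_n\rho_n^3$. Since $(\gamma_k)$ is non-increasing, we also have $\rho_n\geq a^{3^n}\gamma_n^{-1/2}$. By Lemma~\ref{lem:scaling} and $\cG\circ P=P\circ\cG$, a sequence of the form $\rho_nP^nU_n$ is a GD trajectory if and only if
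\begin{equation}\label{eq:rescaled}
U_{n+1}=\Psi(U_n)+E_n(U_n),\qquad\text{where }E_n(u)=P\Big(\frac u{\gamma_n\rho_n^2}-\frac{Q_2(u)}{\rho_n}-\frac{Q_1(u)}{\rho_n^2}\Big).
\end{equation}
The supremum and the Lipschitz constant of $E_n$ on $B$ are at most an absolute constant times $a^{-3^n}$. We can therefore fix $a$, independently of the learning rates, such that Lemma~\ref{lem:perron} applies on the ball of radius $b$ around $\vartheta$. It provides a solution $(U_n)$ of \eqref{eq:rescaled} with $\norm{U_n-\vartheta}\leq b$ for all $n$. Put $\psi=\rho_0U_0$.

The maps $\Psi+E_k$ have a common absolute Lipschitz constant $\Lambda\geq1$ on $B$. Let $\norm{\phi-\psi}\leq b\Lambda^{-n}$ and write $\Theta_k^\phi=\rho_kP^k\tilde U_k$. As $\rho_0\geq1$, induction shows for all $k\leq n$ that $\norm{\tilde U_k-U_k}\leq b\Lambda^{k-n}$ and $\tilde U_k\in B$. Hence \eqref{eq:risk} gives
\[
\cL(\Theta_n^\phi)\geq\kappa^2a^{4\cdot3^n}\geq\kappa^2a^3a^{3^n}\geq\exp(3^n).
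\]
The assertion follows with $C=\max\{a(\norm\vartheta+b),\Lambda,1/b\}$.
\end{proof}

\begin{cor}\label{cor:blowup}
Let $C$ be as in Theorem~\ref{thm:blowup} and assume Setting~\ref{set:main} with $H\geq H_0$. Then
\begin{enumerate}[(i)]
\item if $\cR<\infty$, there exists $\phi$ with $\norm{\phi-\theta}\leq C\cR$ and $\cL(\Theta_n^\phi)\geq\exp(3^n)$ for all $n\in\N_0$, and
\item it holds that $\lim_{n\to\infty}\cL(\Theta_n^\phi)=0$ for all $\phi\in\R^{3H+1}$ if and only if
\begin{equation}\label{eq:criterion}
\sum_{n=0}^\infty\gamma_n=\infty\qquad\text{and}\qquad\sum_{n=0}^\infty3^{-n}|\ln\gamma_n|=\infty.
\end{equation}
\end{enumerate}
\end{cor}
\begin{proof}[Proof of Corollary~\ref{cor:blowup}]
For item (i), append $H-H_0$ zero neurons to the vector $\psi$ from Theorem~\ref{thm:blowup} and add $\theta$. The second condition in \eqref{eq:criterion} means that $\cR=\infty$. It is necessary by item (i), and the two conditions together are sufficient by Proposition~\ref{prop:radius}. Finally, for $\phi=(0,\dots,0,\alpha+1)$ we have $\cL(\Theta_n^\phi)=\prod_{k<n}(1-2\gamma_k)^2$, which tends to zero only if $\sum_n\gamma_n=\infty$.
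\end{proof}

The two conditions in \eqref{eq:criterion} are compatible. For example, let $n_0=0$, $n_{i+1}=n_i+4^{3^{n_i}}$, and $\gamma_n=4^{-3^{n_i}}$ for $n_i\leq n<n_{i+1}$. The second condition fails for all polynomially or exponentially decaying learning rates.

\subsection{Gradient descent processes with Gaussian initializations}

\begin{cor}\label{cor:gauss}
Assume Setting~\ref{set:main} with $H\geq H_0$, and let $\xi$ be a Gaussian random vector in $\R^{3H+1}$ with invertible covariance matrix. Then
\begin{enumerate}[(i)]
\item there exists $C'\in(0,\infty)$ such that $\E[\cL(\Theta_n^\xi)]\geq\exp\big(3^n-C'(n+\gamma_n^{-1})\big)$ for all $n\in\N_0$, and
\item if $\sum_n\gamma_n=\infty$, it holds that $\limsup_{n\to\infty}\E[\cL(\Theta_n^\xi)]=\infty$.
\end{enumerate}
\end{cor}
\begin{proof}[Proof of Corollary~\ref{cor:gauss}]
Let $\alpha=0$ and fix $n$. Replacing $\gamma_k$ by $\gamma_{\min\{k,n\}}$ for all $k$ does not change $\Theta_n^\xi$, and the new learning rates satisfy $\cR\leq\gamma_n^{-1/2}$. Let $C$ and $\psi$ be given by Theorem~\ref{thm:blowup} for these learning rates. Let $Z\subseteq\R^{3H+1}$ be the set of all $\phi$ whose first $H_0$ neurons and output bias form a vector within distance $C^{-n-1}$ of $\psi$, and whose other coordinates lie in $[-1,0]$. For $\phi\in Z$ the last $H-H_0$ neurons are inactive, so $\cL(\Theta_n^\phi)\geq\exp(3^n)$.

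With constants independent of $n$, the set $Z$ has volume at least $\exp(-O(n+1))$, and $\norm\phi^2=O(\gamma_n^{-1})$ on $Z$. The density of $\xi$ is therefore at least $\exp(-O(\gamma_n^{-1}))$ on $Z$. This proves item (i). If $\sum_n\gamma_n=\infty$, then $\gamma_n\geq2^{-n}$ for infinitely many $n$, and item (ii) follows.
\end{proof}

\section{A priori estimates for one hidden neuron}\label{sec:one}

In this last section we show that item (iii) of Theorem~\ref{thm:intro} needs an assumption on the width. The gradient has cubic growth for $H=1$ too, but a single neuron does not survive a step of cubic size.

\begin{prop}\label{prop:one}
Assume Setting~\ref{set:main} with $H=1$ and let $\phi\in\R^4$. Then there exists $C\in(0,\infty)$ such that $\cL(\Theta_n^\phi)\leq\exp(C2^n)$ for all $n\in\N_0$.
\end{prop}
\begin{proof}[Proof of Proposition~\ref{prop:one}]
Let $\alpha=0$. If the neuron is inactive at some step, then from this step on it is constant and $|c|$ does not increase, so $\Theta^\phi$ is bounded. Assume therefore that it is never inactive. Fix $n$, write $\Theta_n^\phi=(z,v,c)$, $\eta=2\gamma_n$, and $g=\sigma(\ip zX)$, let $M=\max_{[0,1]}g$, and let $\delta$ be the length of $I=\{g>0\}$. Then $\int_Ig\dx\geq M\delta/2$. Since the neuron is active after the step, there exists $y\in[0,1]$ with
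\[
0<\ip z{X(y)}-\eta v\int_I(1+xy)(vg(x)+c)\dx\leq M-\tfrac12\eta v^2M\delta+2\eta|vc|\delta.
\]
Hence $\eta v^2\delta<4$ or $|v|M<8|c|$.

The increment of $(z,v)$ has norm at most $\eta\delta(\sqrt2|v|+M)(|v|M+|c|)$, and that of $c$ is at most $|v|M+|c|$ in absolute value. The only cubic terms here are multiples of $\eta\delta v^2M$ and $\eta\delta|v|M^2$. In the first case these are at most $4M$ and $2M^2$, and in the second case they are at most $8|vc|$ and $8M|c|$. Since $M\leq\sqrt2\norm z$, there is an absolute constant $C_2$ such that $1+\norm{\Theta_{n+1}^\phi}\leq C_2(1+\norm{\Theta_n^\phi})^2$ for all $n$. Iterating this and using $\cL(\psi)\leq(1+\norm\psi)^4$ proves the assertion.
\end{proof}

\end{document}
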